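# A short convergence proof for modulus-based synchronous two-stage multisplitting iteration methods with $H_+$-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** Bai and Zhang proved that their modulus-based synchronous two-stage multisplitting methods for the linear complementarity problem converge for every initial vector and any numbers of inner steps. Their theorem assumes an $H_+$-matrix $A$, a diagonal parameter matrix $\Omega\ge\operatorname{diag}(A)$, $H$-compatible outer splittings, and inner splittings that are either $H$-compatible or of AOR type under suitable restrictions. We give a short, self-contained proof of the whole theorem. One inner step, viewed as a function of the inner and outer iterates together, is a contraction in a weighted maximum norm. This inequality gives both the unique solvability of the problem and the convergence of the methods. The iteration matrix is never formed, and no Perron–Frobenius theory is needed.

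**Keywords** Linear complementarity problem · Modulus method · Two-stage multisplitting · Weighted maximum norm · Convergence

## 1 Introduction

For $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for a vector $z\in\mathbb R^n$ with
$$z\ge0,\qquad r:=Az+q\ge0,\qquad z^Tr=0 .$$

Bai [1] introduced modulus-based splitting methods for this problem, and Bai and Zhang [2] gave their synchronous multisplitting (**MSM**) versions. In [3] they solved the linear subsystems by inner iterations, obtaining the two-stage (**MSTM**) method and its accelerated overrelaxation (**MSTMAOR**) variant. Their main result [3, Theorem 4.1], restated with its hypotheses in Section 4, is the convergence of these two methods for $H_+$-matrices.

The proof in [3] expands the inner iterations into sums of matrix powers and majorizes these by inverses of comparison matrices. It then telescopes the sums and tests the result on a Perron vector of a perturbed Jacobi matrix. This is done once for each method, and the solvability of the problem is quoted from earlier work.

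Zhang, Zhang and Ren [11] later gave new convergence proofs for the MSM methods, and their technique was applied to error control in [5]. For the two-stage methods, Cvetković, Kostić and Šanca [4] removed the ordering assumption on the two relaxation parameters. Further convergence results of Guo, Zheng, Lu and Zhang (2024) are reported in the survey [9]. We know these four works only in outline, so our detailed comparison is with [3].

In this paper we estimate a single inner step and never compose steps algebraically. Two known ideas are used. The first is diagonal scaling together with Hu's bound for diagonally dominant matrices [8]. It is a standard tool for modulus methods without inner iterations; see, e.g., the proof of [10, Theorem 4.1], which contains a counterpart of our inequality (7). The second comes from the theory of asynchronous two-stage iterations of Frommer and Szyld [6, 7], where the new error is bounded by a fraction of the larger of the inner and outer errors.

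Our contribution is to combine these ideas into one argument that covers both parts of the theorem and also proves that the solution exists and is unique. The only results used without proof are the convergence of the Neumann series and Banach's fixed-point theorem.

Section 2 contains the notation and two elementary lemmas, and Section 3 recalls the methods. The theorem is proved in Section 4, and Section 5 concludes.

## 2 Notations and lemmas

Inequalities and absolute values of vectors and matrices are understood entrywise. We write $\rho(\cdot)$ for the spectral radius and $e=(1,\dots,1)^T$.

The comparison matrix $\langle P\rangle$ of $P=(p_{ij})$ has diagonal entries $|p_{ii}|$ and off-diagonal entries $-|p_{ij}|$. A matrix $A$ is an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ has a nonnegative inverse. A splitting $A=M-N$ is $H$-compatible if $\langle A\rangle=\langle M\rangle-|N|$.

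Given a positive vector $v$, we use the weighted maximum norm
$$\|w\|=\max_i|w_i|/v_i .$$
Thus $\|w\|\le\delta$ if and only if $|w|\le\delta v$. The first lemma is a weighted form of Hu's bound [8].

**Lemma 2.1** *Let $P,R\in\mathbb R^{n\times n}$ satisfy $R\ge0$ and $Rv<\langle P\rangle v$, and put $\theta=\max_i\,(Rv)_i/(\langle P\rangle v)_i<1$. Then, for $w\in\mathbb R^n$ and $\delta\ge0$,*
$$|Pw|\le\delta Rv\quad\Longrightarrow\quad\|w\|\le\theta\delta .$$
*In particular, taking $\delta=0$ shows that $P$ is nonsingular.*

*Proof* Choose $i$ with $|w_i|=\|w\|v_i$. Then
$$\|w\|\,(\langle P\rangle v)_i\le|p_{ii}||w_i|-\sum_{j\ne i}|p_{ij}||w_j|\le|(Pw)_i|\le\delta(Rv)_i .$$
Divide by $(\langle P\rangle v)_i>0$. □

The second lemma is the usual modulus reformulation [1].

**Lemma 2.2** *Let $\Omega$ be a positive diagonal matrix and $\gamma>0$. Then $x\mapsto\gamma^{-1}(|x|+x)$ maps the solutions of*
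$$(\Omega+A)x=(\Omega-A)|x|-\gamma q \tag{1}$$
*bijectively onto the solutions of the LCP$(q,A)$.*

*Proof* Put $z=\gamma^{-1}(|x|+x)$ and $r=\gamma^{-1}\Omega(|x|-x)$. Up to positive diagonal factors, these are the positive and negative parts of $x$. Hence $x\mapsto(z,r)$ is a bijection from $\mathbb R^n$ onto the pairs with $z\ge0$, $r\ge0$ and $z^Tr=0$. Under this bijection, $r=Az+q$ is equation (1). □

## 3 The MSTM iteration methods

For $k=1,\dots,\ell$, let $A=M_k-N_k$ and $M_k=F_k-G_k$ be splittings, and let $E_k$ be nonnegative diagonal matrices with $\sum_kE_k=I$. Fix a positive diagonal matrix $\Omega$, a constant $\gamma>0$ and positive integers $\nu_k$. The two methods of [3] are as follows.

**Method 3.1** (MSTM) Choose $x^{(0)}\in\mathbb R^n$. For $m=0,1,2,\dots$ and each $k$, set $x^{(m,k,0)}=x^{(m)}$ and solve
$$(\Omega+F_k)x^{(m,k,j+1)}=G_kx^{(m,k,j)}+N_kx^{(m)}+(\Omega-A)|x^{(m)}|-\gamma q \tag{2}$$
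for $j=0,\dots,\nu_k-1$. Then set
$$x^{(m+1)}=\sum_{k=1}^{\ell}E_kx^{(m,k,\nu_k)},\qquad z^{(m+1)}=\gamma^{-1}\big(|x^{(m+1)}|+x^{(m+1)}\big).$$

**Method 3.2** (MSTMAOR) Write $M_k=D_k-L_k-U_k$, where $D_k=\operatorname{diag}(M_k)$, $L_k$ is strictly lower triangular and $U_k$ has zero diagonal. Given parameters $\alpha>0$ and $\beta$, apply Method 3.1 with
$$F_k=\frac1\alpha(D_k-\beta L_k),\qquad G_k=\frac1\alpha\big((1-\alpha)D_k+(\alpha-\beta)L_k+\alpha U_k\big). \tag{3}$$

## 4 Convergence theory

The following statement is [3, Theorem 4.1], with the endpoint $\beta=0$ also allowed.

**Theorem 4.1** *Let $A$ be an $H_+$-matrix, $D=\operatorname{diag}(A)$ and $B=D-A$. Let $\gamma>0$, let the diagonal matrix $\Omega$ satisfy $\Omega\ge D$, and let the splittings $A=M_k-N_k$ be $H$-compatible. Consider either*

(i) *Method 3.1, with all splittings $M_k=F_k-G_k$ $H$-compatible; or*

(ii) *Method 3.2, with $D_k=D$ and $\langle M_k\rangle=D-|L_k|-|U_k|$ for all $k$, and with*
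$$\alpha>0,\qquad 0\le\beta\le\alpha,\qquad \alpha\,\rho(D^{-1}|B|)<1 .$$

*Then the LCP$(q,A)$ has a unique solution $z_*$, the method is well defined, and $z^{(m)}\to z_*$ for every $x^{(0)}\in\mathbb R^n$ and all positive integers $\nu_1,\dots,\nu_\ell$.*

*Proof* Put $\tau=1$ in case (i) and $\tau=\min\{1,1/\alpha\}$ in case (ii).

*Step 1: the norm.* There is a vector $v>0$ with
$$(\tau D-|B|)v>0 . \tag{4}$$
If $\tau=1$, take $v=\langle A\rangle^{-1}e$. If $\tau=1/\alpha<1$, take the convergent series $v=\sum_{p\ge0}(\alpha D^{-1}|B|)^pe$, which satisfies $v-\alpha D^{-1}|B|v=e$. From now on $\|\cdot\|$ is the norm weighted by this $v$.

*Step 2: diagonal dominance.* We claim that each $F_k$ has a positive diagonal and that
$$\langle F_k\rangle-|G_k|-|N_k|\ \ge\ \langle A\rangle-2(1-\tau)D . \tag{5}$$

In case (i), the two compatibility conditions give (5) with equality. If $a,f,g,h$ are corresponding diagonal entries of $A,F_k,G_k,N_k$, then $a=f-g-h$ and $a=|f|-|g|-|h|$. Adding these gives $f+|f|\ge2a>0$, so $f>0$.

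In case (ii), the diagonal of $F_k$ is $D/\alpha$. Since $0\le\beta\le\alpha$ and $(1-|1-\alpha|)/\alpha=2\tau-1$, formula (3) gives
$$\langle F_k\rangle-|G_k|\ \ge\ (2\tau-1)D-|L_k|-|U_k|=\langle M_k\rangle-2(1-\tau)D .$$
Subtracting $|N_k|$ yields (5).

In both cases, therefore,
$$\langle\Omega+F_k\rangle=\Omega+\langle F_k\rangle,\qquad|\Omega-A|=\Omega-\langle A\rangle, \tag{6}$$
where the second identity uses $\Omega\ge D$. Put $R_k=|G_k|+|N_k|+|\Omega-A|$. By (4)–(6),
$$\big(\langle\Omega+F_k\rangle-R_k\big)v\ \ge\ 2(\tau D-|B|)v>0 . \tag{7}$$
So Lemma 2.1 applies to each pair $(\Omega+F_k,R_k)$. Let $\theta<1$ be the largest of the $\ell$ resulting constants.

*Step 3: one inner step is a contraction.* By Lemma 2.1, $\Omega+F_k$ is nonsingular. Hence (2) is well defined and reads $x^{(m,k,j+1)}=\Phi_k(x^{(m,k,j)},x^{(m)})$, where
$$\Phi_k(y,x)=(\Omega+F_k)^{-1}\big(G_ky+N_kx+(\Omega-A)|x|-\gamma q\big).$$
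Let $w=\Phi_k(y,x)-\Phi_k(y',x')$ and $\delta=\max\{\|y-y'\|,\|x-x'\|\}$. Since $\big||x|-|x'|\big|\le|x-x'|$, we have $|(\Omega+F_k)w|\le\delta R_kv$. Lemma 2.1 gives
$$\|\Phi_k(y,x)-\Phi_k(y',x')\|\le\theta\max\{\|y-y'\|,\|x-x'\|\}. \tag{8}$$

*Step 4: the solution.* By (8) and Banach's theorem, the map $x\mapsto\Phi_k(x,x)$ has exactly one fixed point. Because $F_k-G_k-N_k=A$, its fixed-point equation is (1), whatever $k$ is. Thus (1) has a unique solution $x_*$, and $\Phi_k(x_*,x_*)=x_*$ for all $k$. By Lemma 2.2, $z_*=\gamma^{-1}(|x_*|+x_*)$ is the unique solution of the LCP$(q,A)$.

*Step 5: convergence.* Let $\delta_m=\|x^{(m)}-x_*\|$. By (8) with $y'=x'=x_*$, an inner iterate within distance $\delta_m$ of $x_*$ is followed by one within distance $\theta\delta_m\le\delta_m$. The inner iteration starts at $x^{(m)}$ and takes at least one step, so $\|x^{(m,k,\nu_k)}-x_*\|\le\theta\delta_m$. Hence
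$$|x^{(m+1)}-x_*|\le\sum_{k=1}^{\ell}E_k\,|x^{(m,k,\nu_k)}-x_*|\le\theta\delta_m\sum_{k=1}^{\ell}E_kv=\theta\delta_mv .$$
Thus $\delta_{m+1}\le\theta\delta_m$, and
$$\|z^{(m)}-z_*\|\le\frac2\gamma\,\delta_m\le\frac2\gamma\,\theta^m\delta_0\longrightarrow0 . \tag{9}$$
□

We remark that $v$ and $\theta$ do not depend on the $\nu_k$ or the $E_k$. Under the hypotheses of Theorem 4.1, the bound (9) therefore remains valid when the numbers of inner steps and the weighting matrices change arbitrarily with $m$, as long as $\nu_k\ge1$ and the $E_k$ are nonnegative diagonal matrices summing to $I$.

## 5 Concluding remarks

We have derived the convergence theorem of Bai and Zhang, including the existence and uniqueness of the solution, from the contraction estimate (8). Its two parts differ only in the choice of the weight vector and in the verification of Step 2. After that, the inner iterations are handled by a one-line induction and the multisplitting by a convex combination. The matrix-power expansions, the inverse comparison inequalities and the perturbed Perron vector of the original proof are not needed.
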